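\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[letterpaper,margin=2.8cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{thrm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{remark}[defn]{Remark}
\newtheorem{setup}[defn]{Notation}
\newtheorem{ass}[defn]{Assumption}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\aaa}{\mathcal{A}}
\newcommand{\nnn}{\mathcal{N}}
\newcommand{\gen}{\mathscr{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\title{\Large\bf The Closure of the Arbitrage-Free Term-Structure Models\\ with Three or More Diffusive Factors}
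\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arbitrage-free regularization replaces a factor-model of the forward-rate curve by a nearby arbitrage-free model driven by the same factors. We ask when this can be done with arbitrarily small error. The factors follow a given smooth, non-degenerate, non-explosive diffusion on a $d$-dimensional manifold, the models are time-homogeneous, and arbitrage-free means that an equivalent local martingale measure exists. For $d\geq3$, we prove that a continuous model is a locally uniform limit of arbitrage-free models if and only if it admits no one-trade arbitrage. This is a bond portfolio, held until a fixed date or until the factors leave a bounded region, which pays its holder both on purchase and on sale. The criterion does not involve the factor dynamics. For twice differentiable immersed models it holds for $d\geq2$, and it reduces to the absence of butterflies with positive carry. In particular, the Nelson--Siegel model is such a limit, while the Svensson model with fixed distinct decay rates is not. The topology matters. Arbitrage-free models are dense in weighted $L^p$-spaces, $p<\infty$. In contrast, a twice differentiable immersed model which violates the drift condition is not a $C^1$-limit of twice differentiable arbitrage-free models, and these come uniformly within $\eps$ of it only if their market price of risk reaches the order $1/\eps$.
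\end{abstract}

\noindent{\itshape Keywords:} Arbitrage-Free Regularization, Consistent HJM Models, Nelson--Siegel Model, Relaxation, Homogenization, Maximum Principle.

\section{Introduction}
Since \cite{HJM}, a market of zero-coupon bonds has usually been described through its forward-rate curve. In applications this curve is taken to be a function of a few stochastic factors, either chosen by hand, as in \cite{NS,Svensson,DL}, or learned from data. Such factor-models are seldom free of arbitrage. The consistency theory of \cite{BC,FilNS,FilBook} rules out every non-trivial diffusion of Nelson--Siegel curves. The classifications in \cite{FT} and \cite{CK} show that asking for flexibility in the initial curve or in the volatility leaves, under their respective hypotheses, only affine or linear-rational families.

Kratsios and Hyndman \cite{KH} proposed to keep the factors and to repair the model, by projecting it onto the arbitrage-free ones; see \cite{GH} for a recent development. Their constraint is that the reference measure itself be a local martingale measure, which sets the market price of risk to zero, and their convergence theorem assumes that the feasible set is closed. Their experiments suggest that the repair costs little, as does the evidence of \cite{CNV} for the Nelson--Siegel model. Upper bounds on the cost come from particular repairs. The adjustment of \cite{AFNS} has the size of the factor variance, and \cite{NT} bounds the distance from an arbitrage-free evolution to a family of curves in terms of the defect in an invariance condition. We know of no earlier description of the models for which the cost can be made arbitrarily small.

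The purpose of this paper is to give that description, with absence of arbitrage understood as the existence of an \emph{equivalent} local martingale measure. There is an evident obstruction: a buy-and-hold trade with a guaranteed margin survives every small perturbation of prices. Our main result, Theorem~\ref{thm_main}, states that for continuous time-homogeneous models, driven by a smooth non-degenerate diffusion of dimension at least three, this is the only obstruction to locally uniform approximation. The drift condition, which ties the shape of the curves to the volatility of the factors, is thus replaced in the closure by a condition in which that volatility does not appear. For twice differentiable immersed models two factors suffice, and the criterion can be checked pointwise (Theorem~\ref{thm_regular}). It shows that the dynamic Nelson--Siegel model is a locally uniform limit of exactly arbitrage-free models driven by the very same factor process.

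The second contribution concerns the choice of loss function. Without a restriction on the hypothesis class, a weighted $L^p$ loss cannot detect arbitrage at all (Theorem~\ref{thm_Lp}). Within twice differentiable models, a loss which controls first derivatives detects every violation of the drift condition by an immersed model, and so does a uniform loss combined with a bound on the market price of risk (Theorem~\ref{thm_rigid}).

\subsection{Background}
We recall the facts about diffusions, homogenization and arbitrage on which the paper draws. Throughout, $M$ is a connected smooth $d$-dimensional manifold without boundary, for example $\rr^d$, and $I\triangleq[0,\infty)$.

\subsubsection{Diffusions on Manifolds}
A \emph{generator} is an operator given in local coordinates by
$$
L=\sum_{i,j}a^{ij}\partial_i\partial_j+\sum_ib^i\partial_i ,
$$
with smooth coefficients and $a$ symmetric and positive semi-definite. The tensor $a$ is the \emph{symbol} of $L$, and $L$ is \emph{elliptic} if $a$ is positive definite. Two generators with the same symbol differ by a vector field. We write $\gen_x$ for the convex cone of all functionals $f\mapsto Lf(x)$, where $L$ is a generator.

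Let $X$ be a non-explosive diffusion with generator $L$ and let $r\in C_c^\infty(M)$. Let $f:M\times[0,T]\to\rr^m$ be smooth and let $\tau\leq u\leq T$ be a stopping time. If $f$ and $(\partial_u-L+r)f$ are bounded on the region visited up to $\tau$, then It\^o's formula gives
\begin{equation}
f(x,u)=\ee_x\Big[e^{-\int_0^\tau r(X_s)ds}f(X_\tau,u-\tau)+\int_0^\tau e^{-\int_0^tr(X_s)ds}\,(\partial_u-L+r)f(X_t,u-t)\,dt\Big].
\label{eq_Dynkin}
\end{equation}
The pair $(L,r)$ defines a short-rate model, with bond prices and forward rates
\begin{equation}
P^{L,r}(x,u)\triangleq\ee_x\big[e^{-\int_0^ur(X_s)ds}\big],\qquad
\phi^{L,r}(x,u)\triangleq-\frac{\partial_uP^{L,r}}{P^{L,r}}=\frac{\ee_x\big[r(X_u)e^{-\int_0^ur(X_s)ds}\big]}{P^{L,r}(x,u)} .
\label{eq_shortrate}
\end{equation}
Note that $|\phi^{L,r}|\leq\|r\|_\infty$. If $L=\sum_kV_k^2+V_0$ for finitely many smooth compactly supported vector fields, then $X$ is given by a smooth stochastic flow \cite{Kunita}. In this case $P^{L,r}$ is smooth on $M\times I$, solves $(\partial_u-L+r)P^{L,r}=0$, and equals $1$ for $x$ outside a compact set.

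\subsubsection{Homogenization and Corrugation}
A rapidly oscillating drift changes the effective volatility of a diffusion. A shear flow raises it \cite{Taylor} and a periodic potential lowers it \cite{LJ}; see \cite{BLP} for the general theory and \cite{Evans} for the method of perturbed test functions. Shear flows are iterated over many scales in \cite{AV}. We iterate both effects, in the way that Nash \cite{Nash} builds an isometric embedding out of rank-one corrections.

We use his decomposition in the following form. Let $S$ be a smooth positive definite covariant $2$-tensor and let $\chi\in C_c^\infty(M)$. Then $\chi^2S$ is a finite sum of terms $\rho^2\,dx^1\otimes dx^1$, each written in its own chart, where $\rho$ is a smooth multiple of $\chi$ compactly supported in that chart. Indeed, near any point $S$ is a combination of $d(d+1)/2$ constant positive semi-definite rank-one matrices with smooth positive coefficients, and one patches with a partition of unity consisting of squares. For contravariant $S$ and $d\geq2$, the same holds with terms $\rho^2\,\partial_2\otimes\partial_2$.

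Two further ideas are borrowed. Camar-Eddine and Seppecher \cite{CS} used thin fibres, which in three dimensions need not cross, to compute the closure of the symmetric diffusion functionals. Our wires play the same role. We analyze them by Perron's method for viscosity solutions \cite{Ishii,CIL}.

\subsubsection{Arbitrage-Theory}
An equivalent local martingale measure excludes arbitrage in a large financial market \cite{CKT}, and we take its existence as the definition. The nearest precedent for our main theorem is the theory of consistent price systems \cite{GRS08,GRS10}. There, a continuous price process is approximated uniformly by processes with a martingale measure, and the relevant obstructions include the so-called obvious arbitrages; see also \cite{Bender}. Those approximations concern finitely many assets and may depend on the entire past. Here the whole term structure must remain one time-independent function of the current factors. For static arbitrage in call-price surfaces, non-existence of a nearest arbitrage-free point is shown in \cite{AFNO}.

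That a family of curves may offer convexity for free goes back to the criticism of parallel shifts in \cite{ISW}. Akin and Davis \cite{AD} study linear shift-invariant families without local arbitrage. Their condition also excludes butterflies of zero carry, which must be allowed in the closure.

\subsection{The Arbitrage-Free Projection Problem}
\begin{ass}\label{ass_main}
Throughout the paper, the factor process $\beta$ is a non-explosive diffusion on $M$ with an elliptic generator $L_\beta$, whose symbol is $a_\beta$. It is realized on path space, and $\pp_x$ is its law when $\beta_0=x$.
\end{ass}

A \emph{factor-model} is a continuous function $\varphi:M\times I\to\rr$, where $\varphi(\beta_t,u)$ is the forward rate at time $t$ for time to maturity $u$. Its short rate and bond prices are
$$
r(x)\triangleq\varphi(x,0),\qquad P(x,u)\triangleq\exp\Big(-\int_0^u\varphi(x,v)\,dv\Big).
$$
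The model is \emph{arbitrage-free} if, for every $x\in M$ and $T^*>0$, there is a measure $\qq\sim\pp_x$ on $\mathcal F_{T^*}$ under which $e^{-\int_0^tr(\beta_s)ds}P(\beta_t,T-t)$, $0\leq t\leq T$, is a local martingale for every $T\leq T^*$. Let $\aaa(\beta)$ be the set of these models. For a loss function $\ell$, the projection problem is
\begin{equation}
\inf_{\phi\in\aaa(\beta)}\ell(\varphi-\phi).
\tag{AFProj}\label{AF}
\end{equation}

Let $\aaa_0(\beta)$ consist of the models $\phi^{L_\beta+b,r}$ of \eqref{eq_shortrate}, where the vector field $b$ and the function $r$ are smooth and compactly supported. By Girsanov's theorem and the Markov property, $\aaa_0(\beta)\subseteq\aaa(\beta)$. The size of the market price of risk is the length $|b|$ of $b$ in the metric $(2a_\beta)^{-1}$, and it is bounded for each model in $\aaa_0(\beta)$.

\begin{defn}[One-Trade Arbitrage]\label{def_trade}
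A \emph{one-trade arbitrage} for $\varphi$ consists of a relatively compact open set $U\subseteq M$, a state $x_0\in U$, a date $t_1>0$, and finitely many maturities $T_k\geq t_1$ and weights $c_k\in\rr$, such that $h(t,x)\triangleq\sum_kc_kP(x,T_k-t)$ satisfies
$$
h(0,x_0)<0\qquad\text{and}\qquad h>0\ \text{ on }\ \big(\{t_1\}\times\overline U\big)\cup\big([0,t_1]\times\partial U\big).
$$
The set of factor-models with no one-trade arbitrage is denoted by $\nnn$.
\end{defn}
The portfolio is bought in state $x_0$, and sold when the factors leave $U$ or at time $t_1$, whichever comes first. The definition makes no reference to $\beta$.

\begin{setup}\label{notation}
The following conventions are in force.
\begin{enumerate}[(i)]
\item Unless stated otherwise, closures and limits of factor-models refer to uniform convergence on compact subsets of $M\times I$.
\item $\Theta(x,u)\triangleq(\partial_u+r)P(x,u)=\big(\varphi(x,0)-\varphi(x,u)\big)P(x,u)$.
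\item A finite list of maturities $u_1,\dots,u_m\in I$ defines continuous maps from $M$ to Euclidean $\rr^m$,
$$
F\triangleq\big(P(\cdot,u_k)\big)_k,\qquad G\triangleq\big(\Theta(\cdot,u_k)\big)_k,\qquad H\triangleq F-G .
$$
A portfolio $c\in\rr^m$ has value $c\cdot F$. Its \emph{carry} is $-c\cdot G$, the rate at which it gains, net of funding, while the factors stand still.
\item A model is \emph{twice differentiable} if its $x$-derivatives of order at most two exist and are continuous on $M\times I$. It is \emph{regular} if it is also immersed, meaning that $d_x\varphi(x,\cdot)v\not\equiv0$ for every non-zero tangent vector $v$. Then every compact set admits a finite list of maturities for which $dF$ is injective on it.
\item A \emph{compact domain} is a compact $d$-dimensional submanifold of $M$ with smooth, possibly empty, boundary.
\end{enumerate}
\end{setup}

For a twice differentiable model, the classical drift condition at a state $x$ asks for a tangent vector $b$ such that
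\begin{equation}
(L_\beta+b)P(x,u)=\Theta(x,u)\qquad(\forall u\in I).
\label{eq_drift}
\end{equation}
If the model is arbitrage-free, then Girsanov's theorem and It\^o's formula give \eqref{eq_drift} at $x=\beta_t(\omega)$ for almost every $(t,\omega)$, and hence on a dense set of states. By continuity it then holds wherever some $dF$ is injective.

Section~\ref{s_general} proves that $\overline{\aaa(\beta)}=\nnn$ when $d\geq3$. Section~\ref{s_bond} treats other losses and then turns to affine models.

\section{A General Solution to the Relaxed Projection Problem}\label{s_general}
We begin with the necessary condition and put it in geometric form. The converse is then proved in three steps. First, the volatility of the factors is shown to be immaterial. Second, the problem is reduced to solving $LF=G$ approximately, for finitely many bonds and a freely chosen generator $L$. Third, such a generator is constructed.

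\begin{prop}[Convex Hull Condition]\label{prop_hull}
The set $\nnn$ is closed and contains $\aaa(\beta)$. If $\varphi\in\nnn$, then for every finite list of maturities and every relatively compact open set $U$,
\begin{equation}
F(x)\in\conv\big(F(\partial U)\cup H(\overline U)\big)\qquad(\forall x\in U).
\label{eq_hull}
\end{equation}
\end{prop}
\begin{proof}
Definition~\ref{def_trade} consists of strict inequalities on compact sets, so $\nnn$ is closed. Suppose that an arbitrage-free model had a one-trade arbitrage. Start $\beta$ at $x_0$, and stop the discounted value of the portfolio at the time of sale. This is a bounded $\qq$-martingale with a negative initial value and a positive terminal value, which is impossible.

Suppose that \eqref{eq_hull} fails at $x$. The hull is compact, so there is a $c$ for which $f\triangleq c\cdot F$ and $g\triangleq c\cdot G$ satisfy $f>f(x)$ on $\partial U$ and $f-g>f(x)$ on $\overline U$. Let $x_0$ minimize $f$ on $\overline U$. Then $x_0\in U$ and $g(x_0)<0$. Fix $0<\kappa<-g(x_0)$, put $\mu\triangleq f(x_0)-\kappa t_1$, and write $s=t_1-t$. Uniformly on $\overline U$,
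$$
h(t,y)\triangleq\sum_kc_kP(y,u_k+s)-\mu P(y,s)=\big(f(y)-\mu\big)\big(1-sr(y)\big)+sg(y)+o(s).
$$
We have $h(t_1,\cdot)=f-\mu>0$ on $\overline U$. For small $t_1$, we also have $h>0$ on $[0,t_1]\times\partial U$ and $h(0,x_0)=(\kappa+g(x_0))t_1+o(t_1)<0$. Hence $\varphi\notin\nnn$.
\end{proof}

\subsection{Changing the Volatility}
The next lemma lets a generator with symbol $a$ imitate one with a different symbol $\bar a$.

\begin{lem}[Corrugation]\label{lem_corr}
Let $\rho$ be smooth and compactly supported in a chart. Let $a$ and $\bar a$ be positive definite symbols on $M$ satisfying one of
$$
\text{(shear)}\quad\bar a=a+\rho^2\,\partial_2\otimes\partial_2,\qquad\qquad\text{(trap)}\quad\bar a^{-1}=a^{-1}+\rho^2\,dx^1\otimes dx^1 .
$$
Let $L$ be a generator with symbol $\bar a$, let $f:M\times[0,T]\to\rr^m$ be smooth, and let $\eps>0$. Then there are a generator $\tilde L$ with symbol $a$ and a smooth map $\tilde f$, equal to $L$ and $f$ off $\supp\rho$, such that
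\begin{equation}
|\tilde f-f|+|\partial_u\tilde f-\partial_uf|+|\tilde L\tilde f-Lf|\leq\eps\qquad\text{on }M\times[0,T].
\label{eq_corr}
\end{equation}
\end{lem}
\begin{proof}
Work in the chart, with standard basis $e_i$, and write $L=\bar a:\nabla^2+b\cdot\nabla$. In the shear case put $\kappa\triangleq0$ and $v\triangleq\rho\sqrt{2/a^{11}}\,e_2$. In the trap case put
$$
\kappa\triangleq\frac{\rho\sqrt{a^{11}(2+a^{11}\rho^2)}}{1+a^{11}\rho^2},\qquad v\triangleq\kappa\,\frac{ae_1}{a^{11}},\qquad\text{so that}\quad\sqrt{1-\kappa^2}=\frac1{1+a^{11}\rho^2}.
$$
In both cases $v$ is smooth, vanishes off $\supp\rho$, and has first component $\kappa\in(-1,1)$. For a $2\pi$-periodic variable $y$, define
$$
J(x,y)\triangleq\mathrm{Id}+\cos y\;ve_1^{\top},\qquad q(x,y)\triangleq\det J=1+\kappa\cos y>0 .
$$
Note that $Jv=qv$. We claim that
\begin{equation}
\int_0^{2\pi}\big(JaJ^{\top}-\bar a\big)\,\frac{dy}{q}=0 .
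\label{eq_average}
\end{equation}
In the shear case $q=1$, and the mean of $JaJ^\top$ is $a+\frac12a^{11}vv^\top=\bar a$. In the trap case $JaJ^\top=a+(q^2-1)N$, where $N\triangleq ae_1e_1^\top a/a^{11}$. The mean of $q^2$ with weight $1/q$ is $\int q\,dy/\int q^{-1}dy=\sqrt{1-\kappa^2}$. By the Sherman--Morrison formula, $\bar a=a+\big((1+a^{11}\rho^2)^{-1}-1\big)N$. This proves \eqref{eq_average}.

For small $\eta>0$ let $\Psi(x)\triangleq x+\eta\,v(x)\sin(x^1/\eta)$. With $y=x^1/\eta$, we have $D\Psi=J+O(\eta)$, which is invertible. Define $\tilde L\triangleq a:\nabla^2+\tilde b\cdot\nabla$ by requiring $\tilde L\Psi=b$, that is,
$$
\tilde b\triangleq(D\Psi)^{-1}\big(b-a:\nabla^2\Psi\big)=\frac{a^{11}\sin y}{\eta\,q}\,v+O(1).
$$
Then $\tilde L=L$ off $\supp\rho$. By the chain rule,
\begin{equation}
\tilde L\big[f(\Psi(x),u)\big]=Lf+\big(JaJ^\top-\bar a\big):\nabla^2f+O(\eta).
\label{eq_chain}
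\end{equation}
Since $\eta\tilde b^1=-a^{11}\partial_yq/q+O(\eta)$, every smooth $w(x,u,y)$ which is periodic in $y$ satisfies
\begin{equation}
\tilde L\big[\eta^2w(x,u,x^1/\eta)\big]=a^{11}q\,\partial_y\big(q^{-1}\partial_yw\big)+O(\eta)
\label{eq_corrector}
\end{equation}
on $\supp\rho$. By \eqref{eq_average}, the equation
$$
a^{11}q\,\partial_y\big(q^{-1}\partial_yw\big)=-\big(JaJ^\top-\bar a\big):\nabla^2f,\qquad w(x,u,0)=0,
$$
has a unique periodic solution: integrate once, and choose the constant of integration so that $\partial_yw$ has mean zero. This solution is smooth and vanishes for $x\notin\supp\rho$. Put $\tilde f(x,u)\triangleq f(\Psi(x),u)+\eta^2w(x,u,x^1/\eta)$. By \eqref{eq_chain} and \eqref{eq_corrector}, the left side of \eqref{eq_corr} is $O(\eta)$.
\end{proof}

\begin{prop}[Change of Volatility]\label{prop_vol}
Let $L'=\chi^2L_1+Z$, where $L_1$ is an elliptic generator and the function $\chi$ and the vector field $Z$ are smooth and compactly supported. Assume that $d\geq2$ or that $\chi=0$. Then for every $r\in C_c^\infty(M)$ and $T>0$, the model $\phi^{L',r}$ is a uniform limit on $M\times[0,T]$ of models $\phi^{L_\beta+b,r}\in\aaa_0(\beta)$.
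\end{prop}
\begin{proof}
Let $a_1$ be the symbol of $L_1$. Nash's decomposition of $\chi^2a_1$ puts $L'$ in the form $\sum_kV_k^2+V_0$. Hence $f\triangleq(P^{L',r},\partial_uP^{L',r})$ is smooth, is constant for $x$ outside a compact set, and solves $(\partial_u-L'+r)f=0$ with $f(\cdot,0)=(1,-r)$. Choose $\zeta\in C_c^\infty(M)$ equal to $1$ on that compact set, and define
$$
L''\triangleq L'+(1+n\zeta^2)^{-1}L_\beta .
$$
This generator is elliptic and equals $L_\beta$ outside a compact set. Given $\eps>0$, we have $|L''f-L'f|\leq\eps$ for large $n$.

The symbol of $L''$ is obtained from $a_\beta$ by adding $n\zeta^2a_\beta^{-1}$ to its inverse, and then adding $\chi^2a_1$ to the resulting symbol. By Nash's decomposition, this is a finite sequence of traps followed by a finite sequence of shears. No shear occurs if $\chi=0$. Starting from $(L'',f)$, apply Lemma~\ref{lem_corr} to these steps in reverse order. We obtain a generator $L_\beta+b$, with $b$ compactly supported, and a smooth map $\tilde f$, constant for $x$ outside a compact set, such that
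\begin{equation}
|\tilde f-f|\leq\eps,\qquad\big|(\partial_u-L_\beta-b+r)\tilde f\big|\leq(2+\|r\|_\infty)\,\eps .
\label{eq_approxsol}
\end{equation}
Comparing \eqref{eq_Dynkin}, for $\tau=u$, with \eqref{eq_shortrate} shows that $(P^{L_\beta+b,r},\partial_uP^{L_\beta+b,r})$ is within $C\eps$ of $f$, where $C$ depends only on $T$ and $\|r\|_\infty$. Both models have bond prices at least $e^{-T\|r\|_\infty}$, so their forward rates differ by $O(\eps)$.
\end{proof}

\subsection{Reduction to Finitely Many Bonds}
\begin{defn}[Realizable Pair]
A pair of continuous maps $F,G:M\to\rr^m$ is \emph{$\eps$-realizable} on a set $K$ if there are an elliptic generator $L$ and a smooth map $\hat F:M\to\rr^m$ with $|\hat F-F|\leq\eps$ and $|L\hat F-G|\leq\eps$ on $K$. It is \emph{realizable} if this holds for every $\eps>0$ and every compact domain $K$.
\end{defn}

\begin{prop}\label{prop_reduce}
Let $d\geq2$ and let $\varphi$ be a factor-model. If $(F,G)$ is realizable for every finite list of maturities, then $\varphi\in\overline{\aaa_0(\beta)}$.
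\end{prop}
\begin{proof}
Fix a compact set $K$, a horizon $T$, and $\eps\in(0,1)$. If $M$ is compact, put $D\triangleq M$. Otherwise, choose a smooth proper function $s:M\to\rr$, bounded below, with $K\subseteq\{s<-1\}$ and no critical points in $\{-1\leq s\leq T+1\}$. It is obtained by an affine rescaling of any exhaustion function, whose critical values form a closed null set. Put $D\triangleq\{s\leq0\}$. Below, $C$ denotes constants depending only on $T$ and $\sup_{D\times[0,T]}|\varphi|$.

\emph{Step 1: an approximate solution on $D$.} Choose $\delta\in(0,1)$ so that the forward difference quotient $\Delta_\delta P$ in the variable $u$ is within $\eps/2$ of $\partial_uP$ on $D\times[0,T]$. Let $B_0,\dots,B_n$ be the Bernstein basis on $[0,T+1]$, with nodes $u_k=k(T+1)/n$. As $n\to\infty$, uniformly on $D\times[0,T+1]$,
$$
\sum_kP(\cdot,u_k)B_k\to P,\qquad\sum_kP(\cdot,u_k)B_k'\to\partial_uP,\qquad\sum_k\Theta(\cdot,u_k)B_k\to\Theta .
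$$
Fix a large $n$. Realize the pair belonging to $u_0,\dots,u_n$ on $D$ with high accuracy by some $(L_1,\hat F)$, and put $p\triangleq\sum_k\hat F_kB_k$. Then $p-P$, $\partial_up-\partial_uP$ and $L_1p-\Theta$ are as small as we please. Since $\Theta=(\partial_u+r)P$, we can arrange that the smooth map $f\triangleq(p,\Delta_\delta p)$ satisfies
\begin{equation}
|f-(P,\partial_uP)|\leq\eps,\qquad|(\partial_u-L_1+r)f|\leq\eps\qquad\text{on }D\times[0,T].
\label{eq_step1}
\end{equation}
If $M$ is compact, take a smooth $r'$ within $\eps$ of $r$. Then \eqref{eq_Dynkin} and \eqref{eq_step1} give $|\phi^{L_1,r'}-\varphi|\leq C\eps$ on $M\times[0,T]$, and Proposition~\ref{prop_vol} finishes the proof.

\emph{Step 2: the boundary.} Let $M$ be non-compact. Choose a smooth compactly supported vector field $Z$ with $Zs=1$ on $\{-1\leq s\leq T+1\}$, and let $\vartheta_t$ be its flow. Define a continuous function $\hat r$ on $\{s\leq T\}$ by
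$$
\hat r\triangleq r\ \text{ on }D,\qquad\hat r(\vartheta_t(y))\triangleq\varphi(y,t)\quad(y\in\partial D,\ 0\leq t\leq T),
$$
and choose $r'\in C_c^\infty(M)$ within $\eps$ of $\hat r$ on that set. For small $\eta>0$, let $\chi:M\to[0,1]$ be smooth, equal to $1$ on $\{s\leq-\eta\}$ and to $0$ on $\{s\geq0\}$. Put
$$
L'\triangleq\chi^2L_1+(1-\chi^2)Z,\qquad f'\triangleq(P^{L',r'},\partial_uP^{L',r'}).
$$
Started on $\partial D$, the $L'$-diffusion follows the flow $\vartheta$ up to time $T$. Hence $|f-f'|\leq C\eps$ on $\partial D\times[0,T]$, and the same bound holds on $D\times\{0\}$. On $D\times[0,T]$,
$$
|(\partial_u-L'+r')(f-f')|\leq C\eps+C_1\mathbf 1_{\{-\eta\leq s\leq0\}},
$$
where $C_1$ does not depend on $\eta$.

The diffusion spends little time in this layer. Indeed, $w\triangleq\eta e^{s/\eta}$ satisfies $0<w\leq\eta$ on $D$. With $a_1$ the symbol of $L_1$, for small $\eta$ we have
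$$
L'w=e^{s/\eta}\Big[\chi^2\big(\eta^{-1}a_1(ds,ds)+L_1s\big)+1-\chi^2\Big]\geq e^{s/\eta}\qquad\text{on }\{-1\leq s\leq0\},
$$
and $L'w\geq-e^{-1/\eta}\sup_D|L_1s|$ on the rest of $D$. By Dynkin's formula, the expected time spent in the layer, before time $T$ and before reaching $\partial D$, is $O(\eta)$ uniformly in the starting point. Apply \eqref{eq_Dynkin} to $f-f'$, stopping at $\partial D$. For small $\eta$ this gives $|f-f'|\leq C\eps$, and so $|\phi^{L',r'}-\varphi|\leq C\eps$, on $D\times[0,T]$. Proposition~\ref{prop_vol} again finishes the proof.
\end{proof}

Realizability will be verified by means of a scalar function which absorbs the error in the equation. In what follows $F,G:M\to\rr^m$ are continuous, $H=F-G$, and $K$ is a compact domain.

\begin{defn}[Barrier]
Let $\tilde F:M\to\rr^m$ be of class $C^2$. A \emph{barrier} for $\tilde F$ is a $C^2$ function $w$, defined near $K$ and positive on $K$, such that for every $x\in K$ there is an $A\in\gen_x$ with
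\begin{equation}
R_x(A)\triangleq\big|\tilde F(x)-A\tilde F-H(x)\big|<w(x)-Aw .
\label{eq_barrier}
\end{equation}
\end{defn}
Inequality \eqref{eq_barrier} is open in $(x,A)$ and convex in $A$. Thus, if it is solvable at each point of a compact set, a partition of unity yields a single elliptic generator which satisfies it throughout that set.

\begin{lem}\label{lem_barrier}
Suppose that $|\tilde F-F|\leq\eps$ on $K$, and that $\tilde F$ has a barrier with $w\leq\eps$ on $K$. Then $(F,G)$ is $4\eps$-realizable on $K$.
\end{lem}
\begin{proof}
Let $L$ be an elliptic generator satisfying \eqref{eq_barrier} on $K$. Choose smooth maps $F'$ and $H'$, within $\eps$ of $\tilde F$ and $H$, for which $|F'-LF'-H'|<w-Lw$ still holds on $K$. Let $e$ be the smooth solution of $e-Le=F'-LF'-H'$ in $K$ with $e=0$ on $\partial K$. The maximum principle, applied to $w-c\cdot e$ for unit vectors $c$, gives $|e|\leq w$. Extend $\hat F\triangleq F'-e$ smoothly to $M$. On $K$ we have $|\hat F-F|\leq3\eps$ and $L\hat F=\hat F-H'$, so $|L\hat F-G|\leq4\eps$.
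\end{proof}

This is already enough for regular models.

\begin{thrm}[Relaxed Drift Condition]\label{thm_regular}
Let $d\geq2$, let $\beta$ satisfy Assumption~\ref{ass_main}, and let $\varphi$ be a regular factor-model. The following are equivalent.
\begin{enumerate}[(i)]
\item $\varphi$ is a locally uniform limit of models in $\aaa(\beta)$.
\item $\varphi$ has no one-trade arbitrage.
\item $\varphi$ has no butterfly with positive carry: there are no finite portfolio $c$ and state $x$ at which $c\cdot F$ has zero differential and positive definite Hessian while $c\cdot G(x)<0$.
\item For every $x\in M$ there are $\theta\geq0$ and $A\in\gen_x$, not both zero, such that
\begin{equation}
AP(\cdot,u)=\theta\,\Theta(x,u)\qquad(\forall u\in I).
\label{eq_relaxed}
\end{equation}
\end{enumerate}
The approximating models can then be taken in $\aaa_0(\beta)$.
\end{thrm}
\begin{proof}
Proposition~\ref{prop_hull} shows that (i) implies (ii). If there is a butterfly with positive carry at $x$ and $U$ is a small ball around $x$, then $c\cdot F>c\cdot F(x)$ on $\partial U$ and $c\cdot H>c\cdot F(x)$ on $\overline U$. This contradicts \eqref{eq_hull}, so (ii) implies (iii).

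Assume (iii). Fix $x$, a chart, and a list of maturities for which $dF(x)$ is injective. Consider the pairs $(\theta,A)$ with $\theta\geq0$, $A=a:\nabla^2+b\cdot\nabla\in\gen_x$ and $\theta+\tr a=1$. The vectors $AF-\theta G(x)$ form the sum of a compact convex set and a linear subspace. If this closed convex set missed the origin, some $c$ would be strictly positive on it. Varying $b$, $a$ and $\theta$ would show that $c$ is a butterfly with positive carry. Hence the set of pairs with $AF=\theta G(x)$ is non-empty, and it is compact because $dF(x)$ is injective. These sets decrease as maturities are added, so they have a common point. This proves (iv).

Assume (iv). Fix a compact domain $K$ and a list of maturities, enlarged so that $dF$ is injective on $K$. Take $\tilde F=F$ and $w\triangleq\eta(C-|F|^2)$, where $\eta>0$ and $C>\sup_K(|F|^2+2|F||G|)$. For $A\in\gen_x$ with symbol $a$,
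$$
R_x(A)=|G(x)-AF|,\qquad w-Aw=\eta\Big(C-|F|^2+2F\cdot AF+2\sum_ka(dF_k,dF_k)\Big).
$$
Let $(\theta,A)$ satisfy \eqref{eq_relaxed}. If $\theta>0$, then $A/\theta$ satisfies \eqref{eq_barrier}. If $\theta=0$, then $AF=0$, so injectivity of $dF$ gives $a\neq0$ and $\sum_ka(dF_k,dF_k)>0$. A large multiple of $A$ then satisfies \eqref{eq_barrier}. Thus $w$ is a barrier for every $\eta>0$. Lemma~\ref{lem_barrier} and Proposition~\ref{prop_reduce} give $\varphi\in\overline{\aaa_0(\beta)}$.
\end{proof}

\subsection{The Closure of the Arbitrage-Free Models}
A limit of arbitrage-free models need be neither differentiable nor injective. In general, therefore, the map $\tilde F$ has to be built from \eqref{eq_hull} alone. We will not write down a barrier for it, but will estimate the infimum of all barriers.

Let $\tilde F$ be smooth. For $x\in K$ let $W(x)$ be the infimum of $w(x)$ over all smooth barriers, and put $W\triangleq0$ off $K$. Large constants are barriers, so $W$ is bounded, non-negative and upper semi-continuous on $M$. A \emph{box} is a set $[t_0,t_1]\times[-1,1]^{d-1}$ inside a chart with coordinates $y$. Its \emph{slices} are the level sets of $y^1$.

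\begin{lem}\label{lem_Perron}
The function $W$ has the following properties.
\begin{enumerate}[(i)]
\item If $\psi$ is continuous and $W<\psi$ on a compact set $K'\subseteq K$, then some smooth barrier is smaller than $\psi$ on $K'$.
\item If $\pi$ is a piecewise smooth path from $x$ to $x'$, then $|W(x)-W(x')|$ is at most the length of $\tilde F\circ\pi$.
\item Suppose that $\tilde F=\gamma(y^1)$ on a box. Then $W=\omega(y^1)$ there, for a Lipschitz function $\omega$. If $\gamma$ is affine, then $\omega$ is convex. If $|\gamma-\gamma'-H|\leq\eps'$ on the box, then $e^{-t}(\omega(t)-\eps')$ is non-decreasing.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{Gluing.} Let $w_1,w_2$ be smooth, positive on a compact set, and satisfy \eqref{eq_barrier} on it with elliptic generators $L_1,L_2$. Suppose that $0$ is a regular value of $z\triangleq w_1-w_2$. Fix a smooth concave function $\nu$ with $\nu(t)=\min(t,0)$ for $|t|\geq1$ and $\nu''<0$ on $(-1,1)$. Put
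$$
w\triangleq w_2+\eta\,\nu(z/\eta),\qquad\text{so that}\quad\min(w_1,w_2)-\eta\leq w\leq\min(w_1,w_2).
$$
We claim that, for small $\eta$, inequality \eqref{eq_barrier} is solvable for $w$ at each point of the compact set. This is clear where $|z|\geq\eta$. Where $|z|<\eta$, write $\lambda=\nu'(z/\eta)\in(0,1)$ and note that
$$
L_iw=\lambda L_iw_1+(1-\lambda)L_iw_2+\eta^{-1}\nu''(z/\eta)\,a_i(dz,dz).
$$
The last term is non-positive, and the inequalities for $w_1,w_2$ hold with a uniform margin. So there is a $\lambda_0>0$ such that, for all small $\eta$, the generator $L_1$ works where $\lambda\geq1-\lambda_0$ and $L_2$ works where $\lambda\leq\lambda_0$. For the remaining values of $\lambda$, the last term tends to $-\infty$ uniformly as $\eta\to0$, and either generator works.

(i) By compactness, the minimum of finitely many smooth barriers is smaller than $\psi$ on $K'$. Adding a positive constant preserves barriers, and by Sard's theorem arbitrarily small constants achieve the regular value condition. We can therefore glue these barriers one at a time.

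\emph{A subsolution property.} Let $\psi$ be smooth, with $\psi\geq W$ near a point $x\in M$ and $\psi(x)=W(x)$. We claim that
\begin{equation}
W(x)-A\psi\leq R_x(A)\qquad(\forall A\in\gen_x).
\label{eq_sub}
\end{equation}
If $W(x)=0$, then $\psi$ has a local minimum at $x$, so $A\psi\geq0$ and \eqref{eq_sub} holds. Suppose that $W(x)>0$, so that $x\in K$, and that \eqref{eq_sub} fails. Add to $\psi$ the fourth power of the coordinate distance to $x$. Then there are a small closed ball $B$ around $x$ and a $t_0>0$ such that $\psi-t_0>W$ on $\partial B$, and such that $\psi-t$ is positive and satisfies \eqref{eq_barrier} on $B$ for all $t\in[0,t_0]$. By (i), some smooth barrier $w$ is smaller than $\psi-t_0$ on $K\cap\partial B$. Choose a regular value $t\in(0,t_0)$ of $\psi-w$, and glue $w$ and $\psi-t$ on $K\cap B$. The result equals $w$ near $K\cap\partial B$, so it extends by $w$ to a smooth barrier. Its value at $x$ is at most $W(x)-t$, a contradiction.

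(ii) Fix a complete Riemannian metric $g_0$. For $\eta>0$, let $g$ be the sum of $\eta g_0$ and the pull-back of the Euclidean metric by $\tilde F$. Taking for $A$ large multiples of tangent vectors in \eqref{eq_sub} shows that $|d\psi(x)|_g\leq1$ for every test function $\psi$. Let $\lambda>1$ and $x'\in M$. The function $W-\lambda d_g(\cdot,x')$ attains its maximum at some $x$. If $x\neq x'$, take $x''\neq x$ close to $x$ on a minimizing geodesic from $x$ to $x'$. Then $\lambda d_g(\cdot,x'')$ plus a constant is a test function at $x$ whose differential has length $\lambda$, which is impossible. Hence $W\leq W(x')+\lambda d_g(\cdot,x')$. Let $\lambda\downarrow1$ and $\eta\downarrow0$.

(iii) The first assertion follows from (ii). Now use test functions $\psi(y^1)$ in the interior of the box. If $\gamma$ is affine, then \eqref{eq_sub} with large multiples of $\partial_1^2$ gives $\omega''\geq0$ in the viscosity sense. In the other case, $A=\partial_1$ gives $\omega-\omega'\leq\eps'$ in the viscosity sense. For a continuous function of one variable, these are the stated convexity and monotonicity.
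\end{proof}

The idea of the next proof is to read \eqref{eq_hull} as the transition rule of a finite Markov chain with killing, and to install that chain in $M$ as a network of small boxes joined by wires.

\begin{prop}\label{prop_network}
Let $d\geq3$, and let $(F,G)$ satisfy \eqref{eq_hull} for all relatively compact open sets $U$. Let $O$ be a relatively compact open set containing the compact domain $K$. Suppose that $0<\delta\leq\eps\leq1$ and
\begin{equation}
|F(x)-F(y)|\leq\delta\ \Longrightarrow\ |H(x)-H(y)|\leq\eps\qquad(x,y\in\overline O).
\label{eq_modulus}
\end{equation}
Then $(F,G)$ is $120\eps$-realizable on $K$.
\end{prop}
\begin{proof}
Let $S\geq1$ bound $|F|$ and $|H|$ on $\overline O$. Put $\sigma\triangleq\eps/(4S^2)$, and fix $\eta\in(0,\delta)$ with
\begin{equation}
\sigma(\delta^2-2S\eta)>\eta .
\label{eq_eta}
\end{equation}
Let $F_1$ be smooth with $|F_1-F|\leq\eps$ on $M$.

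\emph{Step 1: the chain.} Cover $\overline O$ by finitely many connected open sets $V_i$, with marked points $x_i\in V_i\cap\overline O$. Take them so small that $|F-F(x_i)|\leq\eta$ on $V_i$, that no $V_i$ meets both $K$ and $\partial O$, and that any two points of $V_i$ are joined by a path whose image under $F_1$ has length at most $\eps$.

Call $i$ \emph{active} if $x_i\in K$. For active $i$, let $U_i$ be the component of $\{y\in O:|F(y)-F(x_i)|<\delta\}$ which contains $x_i$. By \eqref{eq_hull},
\begin{equation}
F(x_i)=q_iH_i+(1-q_i)m_i,\qquad m_i=\sum_{k=1}^{n_i}p_{ik}F(y_{ik}),
\label{eq_transition}
\end{equation}
where $q_i\in[0,1]$, $H_i\in\conv H(\overline{U_i})$, $y_{ik}\in\partial U_i$, and the $p_{ik}>0$ sum to one. The term $m_i$ is absent if $q_i=1$. By \eqref{eq_modulus}, $|H-H_i|\leq2\eps$ on $U_i$. Choose indices $j(i,k)$ with $y_{ik}\in V_{j(i,k)}$. A point $y\in\partial U_i$ either lies in $\partial O$ or has $|F(y)-F(x_i)|=\delta$. Therefore
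\begin{equation}
|F(y_{ik})-F(x_i)|=\delta\qquad\text{or}\qquad j(i,k)\text{ is inactive}.
\label{eq_dichotomy}
\end{equation}

\emph{Step 2: the network.} We specify finitely many boxes and arcs, called wires, and prescribe $\rr^m$-values on them. Every $i$ has an \emph{entrance box}, with the constant value $F(x_i)$. It lies in $V_i\cap U_i$ if $i$ is active, and in $V_i\setminus K$ otherwise. An active $i$ with $q_i<1$ has the following further parts, listed in order.
\begin{enumerate}[(a)]
\item If $q_i>0$, a \emph{waiting box} in $U_i$, with value
$$
\gamma(t)=H_i+e^t\big(F(x_i)-H_i\big),\qquad0\leq t\leq-\log(1-q_i),
$$
on the slice $y^1=t$. These values run along the segment from $F(x_i)$ to $m_i$. The slice $t=0$ is joined to the entrance box by a wire in $U_i$ of constant value.
\item Let $m_{il}$ be the barycentre of the points $F(y_{ik})$, $k\geq l$, with weights proportional to $p_{ik}$. Thus $m_{i1}=m_i$, and $m_{il}=(1-t_{il})F(y_{il})+t_{il}m_{i,l+1}$ with $t_{il}=\sum_{k>l}p_{ik}/\sum_{k\geq l}p_{ik}$. For each $l<n_i$ there is a \emph{splitting box} in $U_i$, with values $\gamma(t)=(1-t)F(y_{il})+t\,m_{i,l+1}$ for $0\leq t\leq1$. Its slice $t=t_{il}$ is joined to the last slice of the preceding box by a wire in $U_i$ of constant value $m_{il}$.
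\item For $k<n_i$, the $k$-th \emph{exit} is the slice $t=0$ of the $k$-th splitting box. For $k=n_i$, it is the last slice of the last box of $i$. The $k$-th exit has value $F(y_{ik})$. It is joined to the entrance box of $j=j(i,k)$ by a wire in the connected open set $U_i\cup V_j$. Along this wire the value moves smoothly and monotonically along the segment from $F(y_{ik})$ to $F(x_j)$, and is constant near both ends. The segment has length at most $\eta$.
\end{enumerate}

Take the boxes pairwise disjoint, centred off the nowhere dense boundaries of the sets $U_i$ and $V_j$, and so small that they miss these boundaries. Removing the boxes then leaves each $U_i$ and each of the above sets $U_i\cup V_j$ connected. Let the wires leave their slices at distinct points of the face $y^2=1$, along short segments parallel to the $y^2$-axis. Since $d\geq3$, general position makes the wires smoothly embedded, pairwise disjoint, and disjoint from the boxes except at their ends.

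Let $\Gamma$ be the union of all boxes and wires. Near each point of $\Gamma$ the prescribed values are the restriction of a smooth map; at a junction this map is $\gamma(y^1)$. A partition of unity extends them to a smooth map $F_0:M\to\rr^m$. On the parts belonging to $i$, we have $|F_0-F(x_i)|\leq\delta+\eta$ and $|F-F(x_i)|\leq\delta+2\eta$. Hence $|F_0-F_1|\leq6\eps$ on $\Gamma$.

Let $\Gamma_\varrho$ be the closed $\varrho$-neighbourhood of $\Gamma$ in a fixed complete metric. Let $\zeta:M\to[0,1]$ be smooth, equal to $1$ near $\Gamma$, supported in $\Gamma_\varrho$, and such that $|d\zeta|\leq3/\varrho$. Define
$$
\tilde F\triangleq\zeta F_0+(1-\zeta)F_1 .
$$
For small $\varrho$ we have $|F_0-F_1|\leq7\eps$ on $\Gamma_\varrho$. Thus $|\tilde F-F|\leq8\eps$ on $M$, and $|d\tilde F|\leq C+21\eps/\varrho$ on $\Gamma_\varrho$, with $C$ independent of $\varrho$. Fix $\varrho$ so small that also $C\varrho\leq\eps$.

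Every $x\in K$ lies in some $V_i$, so it is joined to an entrance box by a path whose image under $F_1$ has length at most $\eps$. Follow this path until it first meets $\Gamma_\varrho$, and then follow a shortest geodesic to $\Gamma$. The image of the resulting path under $\tilde F$ has length at most $23\eps$. By Lemma~\ref{lem_Perron}(ii), the function $W$ belonging to $\tilde F$ satisfies
\begin{equation}
\max_KW\leq\max_\Gamma W+23\eps .
\label{eq_offnetwork}
\end{equation}

\emph{Step 3: the estimate on the network.} By Lemma~\ref{lem_Perron}, $W$ has a constant value $W_i$ on the $i$-th entrance box. If $i$ is inactive, then $W_i=0$. If $q_i=1$, the box has the value $H_i$, and Lemma~\ref{lem_Perron}(iii) gives $W_i\leq2\eps$.

Now let $i$ be active with $q_i<1$. On the waiting box $\gamma-\gamma'=H_i$. Applying Lemma~\ref{lem_Perron}(iii) to the boxes and Lemma~\ref{lem_Perron}(ii) to the wires gives
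\begin{equation}
W_i\leq2\eps\,q_i+(1-q_i)\sum_kp_{ik}\big(W_{j(i,k)}+\eta\big).
\label{eq_Wchain}
\end{equation}
To see that the errors $\eta$ do not accumulate, put $E_j\triangleq|F(x_j)|^2$ for active $j$, and $E_j\triangleq|F(x_j)|^2+\delta^2$ for inactive $j$. By \eqref{eq_dichotomy},
$$
E_{j(i,k)}-E_i\geq2F(x_i)\cdot\big(F(y_{ik})-F(x_i)\big)+\delta^2-2S\eta .
$$
By \eqref{eq_transition}, $(1-q_i)(m_i-F(x_i))=q_i(F(x_i)-H_i)$. Hence
$$
(1-q_i)\sum_kp_{ik}\big(E_{j(i,k)}-E_i\big)\geq(1-q_i)(\delta^2-2S\eta)-4S^2q_i .
$$
Combining this with \eqref{eq_Wchain} and \eqref{eq_eta}, the numbers $Y_j\triangleq W_j+\sigma E_j$ satisfy
$$
(1-q_i)\sum_kp_{ik}\big(Y_{j(i,k)}-Y_i\big)>q_i(W_i-3\eps).
$$

It follows that $W_i\leq3\eps$ at any index $i$ which maximizes $Y$, whichever of the three kinds it is. Since $0\leq\sigma E_j\leq\eps$, we get $W_j\leq4\eps$ for all $j$. Then $W\leq5\eps$ on the wires of type (c) and on the exits. Working backwards through the splitting and waiting boxes with Lemma~\ref{lem_Perron} gives $W\leq5\eps$ on all of $\Gamma$. By \eqref{eq_offnetwork} and Lemma~\ref{lem_Perron}(i), some barrier is smaller than $30\eps$ on $K$. Lemma~\ref{lem_barrier} completes the proof.
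\end{proof}

The main result follows.

\begin{thrm}[Closure of the Arbitrage-Free Models]\label{thm_main}
Let $d\geq3$ and let $\beta$ satisfy Assumption~\ref{ass_main}. For locally uniform convergence on $M\times I$,
$$
\overline{\aaa_0(\beta)}=\overline{\aaa(\beta)}=\nnn .
$$
Consequently, for every factor-model $\varphi$ and every real-valued loss $\ell$ which is continuous in this topology, the value of \eqref{AF} equals $\inf_{\phi\in\nnn}\ell(\varphi-\phi)$. It depends neither on the drift nor on the volatility of $\beta$.
\end{thrm}
\begin{proof}
By Proposition~\ref{prop_hull}, $\overline{\aaa_0(\beta)}\subseteq\overline{\aaa(\beta)}\subseteq\nnn$. Let $\varphi\in\nnn$, and let $F^0,G^0,H^0$ belong to a finite list of maturities. By Proposition~\ref{prop_reduce}, it suffices to show that $(F^0,G^0)$ is realizable.

Fix $K\subseteq O$ as in Proposition~\ref{prop_network}, and $\eps\in(0,1]$. The set
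$$
\mathcal C\triangleq\big\{(x,y)\in\overline O\times\overline O:\ |H^0(x)-H^0(y)|\geq\eps/2\big\}
$$
is compact. Since $H^0(x)$ is determined by the curve $P(x,\cdot)$, every pair in $\mathcal C$ is separated by some bond. So there is a second finite list of maturities whose maps $F^1,G^1,H^1$ satisfy $F^1(x)\neq F^1(y)$ on $\mathcal C$. Choose $\kappa>0$ with $\kappa|H^1|\leq\eps/4$ on $\overline O$, and put $F\triangleq(F^0,\kappa F^1)$ and $G\triangleq(G^0,\kappa G^1)$.

Condition \eqref{eq_hull} is preserved by linear maps, so it holds for $(F,G)$. For small $\delta$, the inequality $|F(x)-F(y)|\leq\delta$ forces $(x,y)\notin\mathcal C$, and \eqref{eq_modulus} follows. By Proposition~\ref{prop_network}, the pair $(F,G)$, and hence $(F^0,G^0)$, is $120\eps$-realizable on $K$. The assertion about \eqref{AF} follows from the continuity of $\ell$.
\end{proof}

\begin{remark}[Neural Networks]
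The map $\tilde f$ in \eqref{eq_approxsol} is constant for $x$ outside a compact set. The comparison made there therefore survives uniformly small perturbations of $b$ and $r$. On $\rr^d$, the universal approximation theorem \cite{Hornik} lets us take both to be $\tanh$-networks multiplied by a smooth cutoff. The resulting models \eqref{eq_shortrate} are exactly arbitrage-free for all network weights, and for $d\geq3$ they are dense in $\nnn$.
\end{remark}

\section{Arbitrage-Free Projection for Bond Pricing}\label{s_bond}
We next examine how the answer depends on the loss function, and then apply it to the standard parametric families.

\subsection{The Choice of Loss Function}
The loss used for the bond market in \cite{KH} is a weighted $L^p$ distance. The following theorem shows that, for such a loss and a free market price of risk, any positive cost of removing arbitrage is due to the hypothesis class.

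\begin{thrm}[Density in $L^p$]\label{thm_Lp}
Let $d\geq1$, let $\beta$ satisfy Assumption~\ref{ass_main}, and let $1\leq p<\infty$. Let $\mu$ be a finite Borel measure on $M\times I$ whose marginal on $M$ is absolutely continuous. Then $\aaa_0(\beta)$ is dense in $L^p(\mu)$.
\end{thrm}
\begin{proof}
It suffices to approximate a smooth compactly supported $\varphi$ in measure, by models bounded by $\|\varphi\|_\infty$. Fix $\eps>0$, and choose $T$ with $\mu(M\times(T,\infty))\leq\eps$. Choose finitely many disjoint closed coordinate cubes $Q_i\cong[0,1]^d$, with points $x_i\in Q_i$, which carry all but $\eps$ of the marginal and on which $|\varphi(x,u)-\varphi(x_i,u)|\leq\eps$ for all $u$.

For small $\eta>0$, let $s:[0,1]\to I$ be smooth, with $s'>0$, $s(1-2\eta)\leq\eta$ and $s(1-\eta)\geq T+1$. Let $\zeta$ be a smooth $[0,1]$-valued function, supported in $(0,1)^d$ and equal to $1$ on $[\eta,1-\eta]^d$. On $Q_i$ put
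$$
Z\triangleq\frac{\zeta(y)}{s'(y^1)}\,\partial_1,\qquad r\triangleq\zeta(y)\,\varphi\big(x_i,s(y^1)\big),
$$
and let both vanish off the cubes. For $y\in[\eta,1-2\eta]^d$ and $u\leq T$, we have $\phi^{Z,r}(y,u)=\varphi(x_i,s(y^1)+u)$. So for small $\eta$, $|\phi^{Z,r}-\varphi|\leq2\eps$ off a set of measure $3\eps$. Apply Proposition~\ref{prop_vol} with $\chi=0$. The resulting models are bounded by $\|r\|_\infty\leq\|\varphi\|_\infty$.
\end{proof}

In the other direction, control of a single derivative restores the classical drift condition, although that condition is of second order.

\begin{thrm}[Rigidity]\label{thm_rigid}
Let $d\geq1$, let $\beta$ satisfy Assumption~\ref{ass_main}, and let $\varphi$ be a regular model which violates the drift condition \eqref{eq_drift} at $x_0$. For every relatively compact open neighbourhood $V$ of $x_0$, there are $T,c>0$ such that every twice differentiable $\phi\in\aaa(\beta)$ has the following properties.
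\begin{enumerate}[(i)]
\item $\sup_{V\times[0,T]}\big(|\phi-\varphi|+|d_x\phi-d_x\varphi|\big)\geq c$.
\item If $\phi$ satisfies \eqref{eq_drift} on $V$ with a measurable vector field $b$ such that $|b|\leq\Lambda$, where $\Lambda\geq1$, then $\sup_{V\times[0,T]}|\phi-\varphi|\geq c/\Lambda$.
\end{enumerate}
\end{thrm}
\begin{proof}
The functions $\partial_1P(x_0,\cdot),\dots,\partial_dP(x_0,\cdot)$ and $(\Theta-L_\beta P)(x_0,\cdot)$ are linearly independent. So some finite portfolio, with value $f$ and carry $-g$, has $df(x_0)=0$ and $g(x_0)>L_\beta f(x_0)$. Choose $d$ maturities whose map $F=(F^1,\dots,F^d)$ is a $C^2$ chart near $x_0$, and let $T$ exceed all the maturities used. Define a $C^2$ function $\psi$ near $F(x_0)$ by
$$
\psi\circ F=f+\kappa|F-F(x_0)|^2,
$$
where $\kappa>0$ is so small that $g(x_0)>L_\beta(\psi\circ F)(x_0)$. Note that $\nabla\psi(F(x_0))=0$.

We claim that no sequence of twice differentiable $\phi_n\in\aaa(\beta)$ satisfies both $\phi_n\to\varphi$ and $d_xP_n\to d_xP$, uniformly for $x$ near $x_0$ and $u\leq T$. Otherwise $f_n-\psi\circ F_n$ has local maxima at points $x_n\to x_0$, because its limit has a strict local maximum at $x_0$. For large $n$, $dF_n(x_n)$ is invertible, so $\phi_n$ satisfies \eqref{eq_drift} at $x_n$ with some $b_n$. At $x_n$ we obtain
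$$
0\geq(L_\beta+b_n)(f_n-\psi\circ F_n)=g_n-\nabla\psi(F_n)\cdot G_n-\sum_{k,l}\partial_k\partial_l\psi(F_n)\,a_\beta(dF_n^k,dF_n^l).
$$
The right side tends to $g(x_0)-L_\beta(\psi\circ F)(x_0)>0$. This contradiction proves the claim, and (i) follows.

If (ii) fails, there are $\phi_n$, $b_n$, $\Lambda_n$ as in (ii) and numbers $\eps_n>0$ with $|\phi_n-\varphi|\leq\eps_n$ on $V\times[0,T]$ and $\eps_n\Lambda_n\to0$. For $u\leq T$, the function $e_n\triangleq P_n(\cdot,u)-P(\cdot,u)$ satisfies $|e_n|\leq C\eps_n$ and $|(L_\beta+b_n)e_n|\leq C\Lambda_n$ on $V$. Rescale balls of radius $\varrho_n\triangleq\sqrt{\eps_n/\Lambda_n}$ to unit size. The rescaled drifts are bounded, since $\varrho_n\Lambda_n\to0$. The interior $W^{2,p}$ estimate \cite[Theorem 9.11]{GT} with $p>d$, and Sobolev's embedding, give near $x_0$
$$
|de_n|\leq C\big(\eps_n/\varrho_n+\varrho_n\Lambda_n\big)=2C\sqrt{\eps_n\Lambda_n}\to0 .
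$$
This contradicts the claim.
\end{proof}

\subsection{Affine Term-Structure Models}
Let $M=\rr^d$, and consider
\begin{equation}
\varphi(x,u)=\varphi_0(u)+\sum_{i=1}^dx^i\varphi_i(u),
\label{eq_affine}
\end{equation}
where the $\varphi_i$ are continuous and the loadings $\varphi_1,\dots,\varphi_d$ are linearly independent. Such a model is regular. Put $\Phi_i(u)\triangleq\int_0^u\varphi_i(v)\,dv$. Let $\mathcal V$ be the span of $\Phi_1,\dots,\Phi_d$, and let $\Sigma$ be the cone of finite sums of squares of elements of $\mathcal V$. Neither $\beta$ nor the approximating models are assumed to be affine.

\begin{thrm}\label{thm_affine}
Let $d\geq2$ and let $\beta$ satisfy Assumption~\ref{ass_main} on $\rr^d$. The model \eqref{eq_affine} belongs to $\overline{\aaa(\beta)}$ if and only if at least one of the following holds.
\begin{enumerate}[(a)]
\item $\Sigma\cap\mathcal V\neq\{0\}$.
\item The loadings are differentiable, their span is invariant under differentiation, and $\varphi_0(0)-\varphi_0\in\Sigma+\mathcal V$.
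\end{enumerate}
\end{thrm}
\begin{proof}
After division by $P$, condition \eqref{eq_relaxed} reads
$$
\sum_{i,j}a^{ij}\Phi_i\Phi_j-\sum_ib^i\Phi_i=\theta\big(\varphi(x,0)-\varphi(x,\cdot)\big).
$$
Since the $\Phi_i$ are linearly independent, there is a non-zero solution with $\theta=0$ exactly when (a) holds. Suppose that (a) fails. By Theorem~\ref{thm_regular}, $\varphi\in\overline{\aaa(\beta)}$ if and only if
\begin{equation}
\varphi(x,0)-\varphi(x,\cdot)\in\Sigma+\mathcal V\qquad(\forall x\in\rr^d).
\label{eq_cone}
\end{equation}
Modulo $\mathcal V$, the cone $\Sigma$ is generated by the image of $\{a\geq0:\tr a=1\}$, a compact convex set which misses the origin. Such a cone contains no affine line. The left side of \eqref{eq_cone} is affine in $x$. So \eqref{eq_cone} holds if and only if it holds at $x=0$ and $\varphi_i(0)-\varphi_i\in\mathcal V$ for $i=1,\dots,d$. This is (b).
\end{proof}

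\subsubsection{Model 1: The Dynamic Nelson--Siegel Model}
For a fixed $\lambda>0$, this is the model $\varphi^{NS}(x,u)\triangleq x^1+(x^2+x^3u)e^{-\lambda u}$ on $\rr^3$.

\begin{cor}\label{cor_NS}
For every $\beta$ on $\rr^3$ satisfying Assumption~\ref{ass_main}, the model $\varphi^{NS}$ is not arbitrage-free, but it is a locally uniform limit of models in $\aaa_0(\beta)$. The lower bounds of Theorem~\ref{thm_rigid} apply to it near every state.
\end{cor}
\begin{proof}
Condition (b) holds with $\varphi_0=0$, so Theorems~\ref{thm_affine} and \ref{thm_regular} give the approximation. As $u\to\infty$, we have $(L_\beta+b)P/P=a_\beta^{11}u^2+O(u)$ for every $b$, while $\Theta/P$ stays bounded. Hence \eqref{eq_drift} fails at every state.
\end{proof}

Absence of arbitrage alone therefore forces no convexity adjustment of a definite size on the Nelson--Siegel curves, on any bounded range of states and maturities and however volatile the factors are. A bound on the market price of risk does force one.

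\subsubsection{Model 2: The Svensson Model}
For fixed distinct $\lambda,\lambda'>0$, this is the model $\varphi^{Sv}(x,u)\triangleq x^1+(x^2+x^3u)e^{-\lambda u}+x^4ue^{-\lambda'u}$ on $\rr^4$.

\begin{cor}\label{cor_Sv}
The model $\varphi^{Sv}$ has a one-trade arbitrage. There are a compact set $K\subseteq\rr^4$ and constants $T,c>0$ such that $\sup_{K\times[0,T]}|\phi-\varphi^{Sv}|\geq c$ for every $\beta$ satisfying Assumption~\ref{ass_main} and every $\phi\in\aaa(\beta)$.
\end{cor}
\begin{proof}
The derivative of $ue^{-\lambda'u}$ is not in the span of the loadings, so (b) fails. The space $\mathcal V$ is spanned by
$$
u,\qquad1-e^{-\lambda u},\qquad ue^{-\lambda u},\qquad1-(1+\lambda'u)e^{-\lambda'u}.
$$
Suppose that $\sum_kv_k^2\in\mathcal V$ with $v_k\in\mathcal V$. Write $v_k=\alpha_k+u\gamma_k$, where $\alpha_k,\gamma_k$ lie in the span of $1,e^{-\lambda u},e^{-\lambda'u}$. Comparing the terms with a factor $u^2$ gives $\sum_k\gamma_k^2=0$, so each $v_k$ is a multiple of $1-e^{-\lambda u}$. The sum is then a multiple of $(1-e^{-\lambda u})^2$. As an element of $\mathcal V$ with no factor $u$, it is also a multiple of $1-e^{-\lambda u}$, so it vanishes. Thus (a) fails. By Theorems~\ref{thm_affine} and \ref{thm_regular}, $\varphi^{Sv}$ lies outside the closed set $\nnn$, which contains every $\aaa(\beta)$.
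\end{proof}

\section{Conclusion}
For three or more non-degenerate diffusive factors, Theorem~\ref{thm_main} identifies the locally uniform closure of the time-homogeneous arbitrage-free factor-models. It consists of the models without one-trade arbitrage, and it is the same for all factor dynamics satisfying Assumption~\ref{ass_main}. For regular models with at least two factors, Theorem~\ref{thm_regular} turns this into a drift condition in which the volatility may be chosen freely. Theorems~\ref{thm_Lp} and \ref{thm_rigid} show that the restriction disappears in $L^p$, and that for regular models the classical restriction returns in $C^1$. The criterion separates two families which are both inconsistent with non-degenerate factors: the Nelson--Siegel model can be repaired at arbitrarily small cost on compact sets, and the Svensson model cannot.

Several cases are not covered. We have not determined the locally uniform closure for one factor, where shears are unavailable, nor for non-regular models with two factors, where wires may cross. The approximations are not claimed to be uniform over all maturities. Finally, Theorem~\ref{thm_rigid} bounds the required market price of risk only from below, and we do not prove a matching upper bound.

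\begin{thebibliography}{99}
\small
\bibitem{AD} E.~Akin and M.~Davis. The simple yield curve models. arXiv:2403.13531, 2024.
\bibitem{AV} S.~Armstrong and V.~Vicol. Anomalous diffusion by fractal homogenization. \emph{Ann. PDE}, 11, 2025.
\bibitem{Bender} C.~Bender. Simple arbitrage. \emph{Ann. Appl. Probab.}, 22, 2012.
\bibitem{BLP} A.~Bensoussan, J.-L.~Lions, and G.~Papanicolaou. \emph{Asymptotic Analysis for Periodic Structures}. North-Holland, 1978.
\bibitem{BC} T.~Bj\"ork and B.~J.~Christensen. Interest rate dynamics and consistent forward rate curves. \emph{Math. Finance}, 9, 1999.
\bibitem{CS} M.~Camar-Eddine and P.~Seppecher. Closure of the set of diffusion functionals with respect to the Mosco-convergence. \emph{Math. Models Methods Appl. Sci.}, 12, 2002.
\bibitem{CK} A.~Celary and P.~Kr\"uhner. Shape of term structures compatible with flexible choice of diffusion. arXiv:2509.17875, 2025.
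\bibitem{AFNS} J.~H.~E.~Christensen, F.~X.~Diebold, and G.~D.~Rudebusch. The affine arbitrage-free class of Nelson--Siegel term structure models. \emph{J. Econometrics}, 164, 2011.
\bibitem{CNV} L.~Coroneo, K.~Nyholm, and R.~Vidova-Koleva. How arbitrage-free is the Nelson--Siegel model? \emph{J. Empirical Finance}, 18, 2011.
\bibitem{CIL} M.~G.~Crandall, H.~Ishii, and P.-L.~Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.}, 27, 1992.
\bibitem{CKT} C.~Cuchiero, I.~Klein, and J.~Teichmann. A new perspective on the fundamental theorem of asset pricing for large financial markets. \emph{Theory Probab. Appl.}, 60, 2016.
\bibitem{DL} F.~X.~Diebold and C.~Li. Forecasting the term structure of government bond yields. \emph{J. Econometrics}, 130, 2006.
\bibitem{Evans} L.~C.~Evans. The perturbed test function method for viscosity solutions of nonlinear PDE. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 111, 1989.
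\bibitem{FilNS} D.~Filipovi\'c. A note on the Nelson--Siegel family. \emph{Math. Finance}, 9, 1999.
\bibitem{FilBook} D.~Filipovi\'c. \emph{Consistency Problems for Heath--Jarrow--Morton Interest Rate Models}. Lecture Notes in Mathematics 1760, Springer, 2001.
\bibitem{FT} D.~Filipovi\'c and J.~Teichmann. On finite-dimensional term structure models. arXiv:math/0201204, 2002.
\bibitem{GH} X.~Gao and C.~Hyndman. Arbitrage-free bond and yield curve forecasting with neural filters under HJM constraints. arXiv:2511.17892, 2025.
\bibitem{GT} D.~Gilbarg and N.~S.~Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2nd edition, 1983.
\bibitem{GRS08} P.~Guasoni, M.~R\'asonyi, and W.~Schachermayer. Consistent price systems and face-lifting pricing under transaction costs. \emph{Ann. Appl. Probab.}, 18, 2008.
\bibitem{GRS10} P.~Guasoni, M.~R\'asonyi, and W.~Schachermayer. The fundamental theorem of asset pricing for continuous processes under small transaction costs. \emph{Ann. Finance}, 6, 2010.
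\bibitem{HJM} D.~Heath, R.~Jarrow, and A.~Morton. Bond pricing and the term structure of interest rates: a new methodology for contingent claims valuation. \emph{Econometrica}, 60, 1992.
\bibitem{Hornik} K.~Hornik. Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks}, 4, 1991.
\bibitem{ISW} J.~E.~Ingersoll, J.~Skelton, and R.~L.~Weil. Duration forty years later. \emph{J. Financial Quant. Anal.}, 13, 1978.
\bibitem{Ishii} H.~Ishii. Perron's method for Hamilton--Jacobi equations. \emph{Duke Math. J.}, 55, 1987.
\bibitem{KH} A.~Kratsios and C.~Hyndman. Deep learning in a generalized HJM-type framework through arbitrage-free regularization. arXiv:1710.05114, version of December 2019.
\bibitem{AFNO} A.~Kratsios, Y.~Limmer, H.~Buehler, B.~Horvath, and R.~Saqur. AFNO: universal certifiably-arbitrage-free operator learning framework for European call-price surfaces. arXiv:2611.12899, 2026.
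\bibitem{Kunita} H.~Kunita. \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press, 1990.
\bibitem{LJ} S.~Lifson and J.~L.~Jackson. On the self-diffusion of ions in a polyelectrolyte solution. \emph{J. Chem. Phys.}, 36, 1962.
\bibitem{NT} T.~Nakayama and S.~Tappe. Distance between closed sets and the solutions to stochastic partial differential equations. arXiv:2205.00279, 2022.
\bibitem{Nash} J.~Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.}, 60, 1954.
\bibitem{NS} C.~R.~Nelson and A.~F.~Siegel. Parsimonious modeling of yield curves. \emph{J. Business}, 60, 1987.
\bibitem{Svensson} L.~E.~O.~Svensson. Estimating and interpreting forward interest rates: Sweden 1992--1994. NBER Working Paper 4871, 1994.
\bibitem{Taylor} G.~I.~Taylor. Dispersion of soluble matter in solvent flowing slowly through a tube. \emph{Proc. Roy. Soc. London Ser. A}, 219, 1953.
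\end{thebibliography}
\end{document}
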